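# The Limits of Differentially Private Matching Pursuit for Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Sarwate release a cumulative distribution function (CDF) under differential privacy by running a noisy matching pursuit over a dictionary of functions. We study how accurate this algorithm can be. We use its pure-privacy calibration with $n$ records and budget $\epsilon\le1$, allow dictionaries of size polynomial in $N=n\epsilon$, and measure the worst-case $L^2$ distance to the empirical CDF. The smallest error over all such dictionaries, sparsity levels and post-processing rules is $N^{-1/2}$ up to logarithmic factors, whereas a binary tree attains $N^{-1}$ up to logarithmic factors. Dictionaries made of CDFs do polynomially worse. If one of these CDFs has at least half of its mass in the middle half of the domain, the error is at least $N^{-3/10-o(1)}$, with or without isotonic regression. For the non-orthogonal dictionary of steps on a uniform grid, the optimally tuned error of these two outputs is exactly $N^{-1/4+o(1)}$. The lower bound in the last result comes from an energy estimate showing that report noisy max cannot concentrate its updates near a jump.

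## I. Introduction

A private estimate of a CDF answers all threshold queries about a sensitive attribute at once. Tao and Sarwate [1] obtain such an estimate by matching pursuit (MP) [2]. Their algorithm repeatedly selects the dictionary element that best matches the current residual, releases its coefficient, and subtracts it. Laplace noise protects both the selection and the coefficient. The dictionary is left to the designer, so it is natural to ask how much a good choice can achieve.

Other approaches are well understood. With $N=n\epsilon$, the binary tree mechanism [3], [4] on about $N^2$ bins has $L^2$ error $O(N^{-1}\log^{3/2}N)$. Tree parameters are optimized in [5], and tight lower bounds for the underlying counting problem appear in [6]. Sharp rates in the local model are given in [7].

Much less is known about private MP. The utility bound in [1] covers orthonormal dictionaries and contains a term proportional to the $\ell_1$ norm of the coefficients. That term does not vanish as $n$ grows, so the bound gives no rate. The authors ask for a tighter bound and for a theory of non-orthogonal dictionaries. They also observe experimentally that normal CDFs make a less effective dictionary than B-splines for complex distributions.

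General results on greedy algorithms do not settle these questions. Without noise, the worst-case error of $s$ steps of MP on the convex hull of a dictionary decays only as $s^{-0.182\ldots}$ [8], [9]. The closest private analysis concerns greedy coordinate descent [10], which uses the same selection rule. Its upper bounds depend on the radius of a sublevel set or on a strong convexity constant, and both deteriorate for highly correlated dictionaries.

Our contributions, all for the pure-privacy calibration of [1] and dictionaries of polynomial size, are as follows.

- We show that no dictionary, sparsity level or post-processing gives error below $N^{-1/2-o(1)}$. A Haar dictionary without its coarse scales attains this exponent (Theorem 1).
- We prove the stronger lower bound $N^{-3/10-o(1)}$ for the raw and isotonic outputs when the dictionary consists of CDFs, one of which has at least half of its mass in $[1/4,3/4]$ (Theorem 2).
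- We prove that the best error of these two outputs for the uniform step dictionary is $N^{-1/4+o(1)}$ (Theorems 3 and 4). The lower bound is our main technical result.

## II. Background

### A. Private Matching Pursuit

We rescale the domain to $[0,1]$ and write $\|\cdot\|$ for the $L^2$ norm. Since endpoint values do not affect this norm, we call any non-decreasing $F:[0,1]\to[0,1]$ a CDF. A dictionary is a family $\mathcal D=\{\phi_j\}_{j=1}^m$ of *atoms* with $\|\phi_j\|=1$.

Put $\rho=\max_j\|\phi_j\|_1\le1$. Algorithm 2 of [1] uses one sensitivity bound for all atoms, here $\rho/n$, and the budget $\epsilon/(2s)$ per operation. Its noise scale is therefore
$$b=2s\rho/N .$$

**Algorithm 1 (Private MP [1]).** Given a CDF $F$ and a sparsity level $s$, set $r_1=F$. For $i=1,\dots,s$:

1. Add independent $\mathrm{Laplace}(0,b)$ noise to each score $|\langle r_i,\phi_j\rangle|$, and let $I_i$ be the index of the largest result. This is report noisy max (RNM).
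2. Set $c_i=a_i+z_i$, where $a_i=\langle r_i,\phi_{I_i}\rangle$ and $z_i\sim\mathrm{Laplace}(0,b)$.
3. Set $r_{i+1}=r_i-c_i\phi_{I_i}$.

Release the transcript $Z=(I_i,c_i)_{i\le s}$.

The *raw output* is $\tilde F=\sum_ic_i\phi_{I_i}$. The *isotonic output* $\tilde F^{\rm iso}$ is its $L^2$ projection onto the set of CDFs. This projection cannot increase the distance to a CDF [1], so our upper bounds for $\tilde F$ also hold for $\tilde F^{\rm iso}$.

### B. Error Measure

An *estimator* $\hat F$ is any possibly randomized function of $Z$. Its error is
$$\mathcal E=\sup_{F_n}\big(\mathbb E\|F_n-\hat F\|^2\big)^{1/2},$$
where the input $F_n$ ranges over empirical CDFs of $n$ points. We write $\mathcal E^*$ for the same supremum over all input CDFs.

**Standing assumptions.** Fix $\kappa\ge1$. Throughout, $0<\epsilon\le1$, $m\le N^\kappa$, and $N$ is sufficiently large in terms of $\kappa$. We write $\Lambda=\log N$. The constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$, depend only on $\kappa$.

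Let $M_i=\max_j|\langle r_i,\phi_j\rangle|$. Let $\eta$ be twice the largest absolute value of the $s(m+1)$ Laplace variables used in a run. Then
$$|a_i|\ge M_i-\eta,\qquad |z_i|\le\eta,\qquad \|r_{i+1}\|^2=\|r_i\|^2-a_i^2+z_i^2. \tag{1}$$
A union bound on the Laplace tails gives
$$\mathbb E\eta^2\lesssim b^2\Lambda^2\qquad\text{for } s\le N. \tag{2}$$

## III. Matching Pursuit as a Noisy Channel

We first bound what the transcript reveals. Proofs of all lemmas are in the Appendix. The first lemma uses a hazard-rate representation similar to those used for perturbed-leader algorithms [11].

**Lemma 1 (Selection Probabilities).** *Let $p_j$ be the probability that RNM selects $j$ when the scores are $v_1,\dots,v_m$.*

*(a) If the scores move with velocity $\dot v$, then*
$$|\dot p_j|\le \frac{2p_j}{b}\|\dot v\|_\infty,\qquad \sum_j\frac{\dot p_j^2}{p_j}\le\frac4{b^2}\sum_jp_j\dot v_j^2 .$$

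*(b) There is a positive function $P$, depending on the score vector, such that $p_j=P(v_j)$ for all $j$ and $0\le P'\le2P/b$.*

*(c) Put $\zeta(x)=xP(|x|)$ and $\xi(x)=\sqrt{b(b+|x|)P(|x|)}$. For all real $x,y$,*
$$(\xi(x)-\xi(y))^2\le\tfrac94(x-y)(\zeta(x)-\zeta(y)).$$

**Lemma 2 (Rounding).** *For every estimator, $\mathcal E\le\mathcal E^*\le3(\mathcal E+1/N)$.*

The lower bounds in our theorems are polynomially larger than $1/N$. It therefore suffices to prove them for $\mathcal E^*$.

We use the van Trees inequality [12], which was applied to private estimation in [13], in the following form. Let $\theta$ have density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Suppose the density of the observation is absolutely continuous in $\theta$, with mean-zero score and Fisher information $\mathcal I(\theta)$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(\mathbb E\mathcal I(\theta)+\pi^2)$.

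Call $\mathcal D$ a *CDF dictionary* if each atom has the form $G/\|G\|$ for a CDF $G$.

**Proposition 1 (Information Bounds).** *For every estimator:*

*(a) $\mathcal E^*\gtrsim\min\{1,(s/N^2)^{1/3}\}$.*

*(b) $\mathcal E^*\gtrsim\min\{1,(s/N^2)^{1/5}\}$ if $\mathcal D$ is a CDF dictionary.*

*(c) $\mathcal E^*\gtrsim1/(s\Lambda)$.*

*Proof.* Split $[0,1/2]$ into $K$ equal cells. Let $\psi_k(x)=\sin(4\pi Kx)/(4\pi K)$ on cell $k$, and let it vanish elsewhere. For $\theta\in[-1,1]^K$,
$$F_\theta(x)=x+\sum_k\theta_k\psi_k(x)$$
is a CDF. The $\psi_k$ are orthogonal, with $\|\psi_k\|^2=1/(64\pi^2K^3)$. Setting $\hat\theta_k=\langle\hat F-F_0,\psi_k\rangle/\|\psi_k\|^2$, Bessel's inequality gives
$$\|F_\theta-\hat F\|^2\gtrsim K^{-3}\sum_k(\hat\theta_k-\theta_k)^2. \tag{3}$$

Every atom satisfies
$$\sum_k|\langle\psi_k,\phi\rangle|\le\rho K^{-d}, \tag{4}$$
with $d=1$ in general and $d=2$ for a CDF dictionary. The first case follows from $|\psi_k|\le1/K$. For the second, the primitive of $\psi_k$ vanishes at both ends of its cell and is bounded by $2/(4\pi K)^2$. Integrate by parts and use $0\le\phi\le2\|\phi\|_1$ on $[0,1/2]$.

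Given the earlier transcript, the derivative of $\langle r_i,\phi_j\rangle$ in $\theta_k$ is $\langle\psi_k,\phi_j\rangle$. By Lemma 1(a), the conditional log-densities of $I_i$ and $c_i$ are uniformly Lipschitz in $\theta_k$. Thus the conditional scores exist almost everywhere and have mean zero, and Fisher information adds over the steps.

The Laplace location family has information $b^{-2}$. By Lemma 1(a), step $i$ contributes at most $5b^{-2}\,\mathbb E\sum_jp_j\langle\psi_k,\phi_j\rangle^2$ to the information $\mathcal I_k$ about $\theta_k$. Hence (4) gives
$$\sum_k\mathcal I_k\le\frac{5s\rho^2}{b^2K^{2d}}=\frac{5N^2}{4sK^{2d}} .$$

Take $K=\lceil(N^2/s)^{1/(2d+1)}\rceil$, so that the average of the $\mathcal I_k$ is at most $5/4$. Give the $\theta_k$ independent $\cos^2$ priors. Apply van Trees to each coordinate conditionally on the others, and then Jensen's inequality. The average of $\mathbb E(\hat\theta_k-\theta_k)^2$ is at least $1/(5/4+\pi^2)$. By (3), $\mathcal E^*\gtrsim1/K$, proving (a) and (b).

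For (c), let $\theta$ be uniform on $\{\pm1\}^K$. Each index carries at most $\log m$ nats. Given the past and $I_i$, the coefficient $c_i$ is the sum of a known number, a term bounded by $\rho$, and Laplace noise. The Laplace law maximizes entropy for a given absolute first moment, so $c_i$ carries at most $\log(1+\rho/b)\le\Lambda$ nats. Therefore
$$\sum_kI(\theta_k;Z)\le I(\theta;Z)\le(\kappa+1)s\Lambda .$$
Take $K=\lceil8(\kappa+1)s\Lambda\rceil$. Pinsker's inequality gives $\mathbb E\big[\mathbb E[\theta_k\mid Z]^2\big]\le2I(\theta_k;Z)$. The average of $\mathbb E(\hat\theta_k-\theta_k)^2$ is thus at least $3/4$, and (3) applies again. ∎

## IV. Arbitrary Dictionaries

**Theorem 1 (Error of the Best Dictionary).** *Under the standing assumptions:*

*(a) Every dictionary, sparsity level and estimator has $\mathcal E\gtrsim N^{-1/2}\Lambda^{-1/4}$.*

*(b) For some orthonormal dictionary with $m\le N$ and some sparsity level, the raw output has $\mathcal E\lesssim N^{-1/2}\Lambda^{1/2}$.*

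*Proof.* (a) If $s\ge N^2$, use Proposition 1(a). Otherwise, take the geometric mean of parts (a) and (c) with weights $3/4$ and $1/4$.

(b) Let $K$ be the largest power of two not exceeding $\sqrt{N/\Lambda}$. Take the normalized indicators of the $K$ dyadic intervals of length $1/K$. Add the Haar functions $h_J$ of all dyadic intervals with $K^{-2}<|J|\le K^{-1}$. Then $m=K^2$ and $\rho=K^{-1/2}$. Take $s=3K$, so that $b=6\sqrt K/N$.

Write $\mathrm{TV}(f;J)$ for the total variation of $f$ on the interior of $J$. Since $|\langle F,h_J\rangle|\le\frac12|J|^{1/2}\,\mathrm{TV}(F;J)$, the Haar coefficients have $\ell_1$ norm at most $2K^{-1/2}$. Put $\lambda=\max\{K^{-3/2},\eta\}$. Counting the indicators, at most $3K$ coefficients exceed $\lambda$ in absolute value.

A step replaces one coefficient of the residual by $-z_i$, and $|z_i|\le\lambda$. While $M_i>2\lambda$, the selected coefficient exceeds $\lambda$ in absolute value, by (1). Once $M_i\le2\lambda$, this remains true. Hence all coefficients of $r_{s+1}$ are bounded by $2\lambda$.

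The indicators and the selected atoms number at most $4K$, so they contribute at most $16K\lambda^2$ to $\|r_{s+1}\|^2$. The remaining atoms contribute at most $2\lambda\cdot2K^{-1/2}\le4K\lambda^2$. The squared distance from a CDF to its averages on $m$ equal cells is at most $1/m\le K\lambda^2$. By (2),
$$\mathbb E\|r_{s+1}\|^2\le21\,(K^{-2}+K\,\mathbb E\eta^2)\lesssim K^{-2}+K^2\Lambda^2/N^2\lesssim\Lambda/N. \qquad\blacksquare$$

**Remark 1.** Up to logarithms, error $\alpha$ requires $1/(\epsilon\alpha^2)$ records for Algorithm 1 with the best polynomial-size dictionary. A tree needs only $1/(\epsilon\alpha)$. The construction omits wide atoms because a single wide atom raises the noise scale for every coefficient.

## V. Dictionaries of Distribution Functions

Call a CDF dictionary *central* if one of its CDFs assigns mass at least $1/2$ to $[1/4,3/4]$. For example, a family of normal CDFs is central if it includes one with mean $1/2$ and standard deviation at most $1/3$.

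The next lower bounds use the fact that an output with little variation near a jump misses that jump, even after isotonic regression.

**Lemma 3 (Missed Jumps).** *Suppose a CDF $F$ has a jump of size $q$ at the midpoint of an interval $J\subset[0,1]$. If $f$ has bounded variation and $\mathrm{TV}(f;J)\le q/2$, then*
$$\int_J(F-f)^2\ge\frac{q^2|J|}{16},\qquad\int_J(F-f^{\rm iso})^2\ge\frac{q^2|J|}{16}.$$

We choose an input close to one atom in $L^2$, with jumps that no atom matches. The first step then removes nearly all of the residual norm. Later coefficients are too small to supply the jumps.

**Proposition 2 (Few Steps).** *There is $\gamma_0=\gamma_0(\kappa)>0$ with the following property. For a central CDF dictionary and $s\le\gamma_0\sqrt{N/\Lambda}$, both $\tilde F$ and $\tilde F^{\rm iso}$ have $\mathcal E^*\gtrsim1/(\sqrt s\,\Lambda)$.*

*Proof.* Let $G$ be the CDF in the definition of centrality. Set
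$$\gamma=576^{-2},\qquad w=\gamma/s,\qquad H=768,\qquad K=\lceil512\log(2m)\rceil.$$

*Construction of the input.* Fill in the jumps of the graph of $G$ by vertical segments. Follow this curve from $(1/8,G(1/8))$ to $(7/8,G(7/8))$. Cut it whenever the axis-parallel box spanned since the previous cut has area $w$. This gives finitely many complete boxes and a final box of area less than $w$.

The final box either lies strictly to the right of $3/4$ or has height at most $8w$. The complete boxes therefore have total height at least $1/2-8w\ge1/4$.

In a complete box of height $p$ and width $\ell$, place $K$ sub-boxes along the diagonal, each of height $q=p/K$ and width $\ell/K$. Split the base of each sub-box into $H$ equal slots, and choose one slot uniformly and independently. Over that base, let $F$ jump from the bottom to the top of the sub-box at the midpoint of the chosen slot, and be constant otherwise. Outside the complete boxes, put $F=G$. Then $F$ is a CDF and $\|F-G\|^2\le\sum p^2\ell\le w$.

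Each atom is non-negative, non-decreasing and of unit norm, so its variation on $[0,7/8]$ is at most $\sqrt8<3$. Say that $\phi$ *covers* a sub-box if $2\phi$ has variation greater than $q/4$ on the chosen slot. By Markov's inequality, the expected total height covered by a fixed atom is at most $24/H=1/32$.

The heights satisfy $\sum q^2\le1/K$. By Hoeffding's inequality, the covered height exceeds $1/16$ with probability at most $e^{-K/512}\le1/(2m)$. We can thus fix $F$ so that every atom covers total height at most $1/16$.

*The run on this input.* By (2), $\mathbb E[s\eta]\lesssim s^2\Lambda/N$. For small $\gamma_0$, the event $s\eta\le\gamma$ has probability at least $1/2$. We work on this event.

We have $\|F\|^2-M_1^2\le\|F-G\|^2\le w$. Since $M_1\le1$, we also have $a_1^2\ge M_1^2-2\eta$. By (1) and Cauchy–Schwarz,
$$\sum_{i\ge2}a_i^2\le w+2\eta+s\eta^2\le4\gamma/s,\qquad\sum_{i\ge2}|c_i|\le3\sqrt\gamma .$$
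Thus $\sum_{i\ge2}c_i\phi_{I_i}$ has variation at most $9\sqrt\gamma$ on $[0,7/8]$. The sub-boxes on whose chosen slots its variation exceeds $q/4$ have total height at most $36\sqrt\gamma=1/16$.

Discard these sub-boxes and those covered by $\phi_{I_1}$. The remaining ones have total height at least $1/8$. Because $|c_1|\le2$, the output has variation at most $q/2$ on each of their chosen slots. By Lemma 3, each contributes at least $qw/(16K^2H)$ to the squared error of either output. The total is at least $w/(128K^2H)\gtrsim1/(s\Lambda^2)$. ∎

**Theorem 2 (Lower Bound for CDF Dictionaries).** *Under the standing assumptions, for every central CDF dictionary and every $s$, both $\tilde F$ and $\tilde F^{\rm iso}$ have*
$$\mathcal E\gtrsim N^{-3/10}\Lambda^{-1/10}.$$

*Proof.* For $s\le\gamma_0\sqrt{N/\Lambda}$, Proposition 2 gives the larger bound $N^{-1/4}\Lambda^{-1}$. For larger $s$, use Proposition 1(b). ∎

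**Remark 2.** This bound is polynomially larger than $n^{-1/2}$, the order of the sampling error, even for constant $\epsilon$. It holds however well the dictionary can approximate the input.

## VI. The Step Dictionary

The *step dictionary* consists of the normalized CDFs of point masses at $0,1/m,\dots,(m-1)/m$. It has $\rho=1$ and is central when $m\ge2$. It is also expressive: by rounding cell averages, every CDF is within $1/s+m^{-1/2}$ of a combination of $s$ atoms.

It is convenient to reflect the domain. The input becomes the non-increasing function $f(x)=F(1-x)$, and the atoms become
$$g_t=t^{-1/2}\mathbf 1_{[0,t]},\qquad t\in T=\{1/m,2/m,\dots,1\}.$$
Write $t_i$ for the threshold selected in step $i$.

Let $\bar f$ be the function of cell averages of $f$. Replacing $f$ by $\bar f$ changes no score, so in this section we take $r_1=\bar f$. Then (1) still holds, and the squared error of the raw output is at most $\|r_{s+1}\|^2+1/m$.

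For $r$ in the span of the dictionary, put
$$R(x)=\int_0^xr,\qquad S(x)=R(x)/\sqrt x,\qquad M(r)=\max_{t\in T}|S(t)|.$$
Thus $S(t)=\langle r,g_t\rangle$. Since $R$ is linear between grid points and the square root is concave,
$$|R(x)|\le M(r)\sqrt x\qquad\text{for all }x\in[0,1]. \tag{5}$$

### A. Lower Bound

Propositions 1 and 2 give the exponent $1/4$ except when $s$ lies roughly between $N^{1/2}$ and $N^{3/4}$. In that range we must show that the algorithm cannot build a jump by returning repeatedly to the same place.

RNM can prefer a threshold to its neighbors only if their scores differ. Such differences make the expected update reduce the roughness of the residual. The input and the noise supply only a limited amount of roughness, which yields the following estimate.

**Lemma 4 (Updates Do Not Concentrate).** *Let $s\le N$, and let $w\in T$ satisfy $w\le1/8$. For every input CDF,*
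$$\mathbb E\sum_{i=1}^s|c_i|\,\mathbf 1\{\tfrac12<t_i\le\tfrac12+w\}\lesssim w\Lambda^2\Big(\frac1b+sb\Lambda^2\Big).$$

**Theorem 3 (Lower Bound for Steps).** *Under the standing assumptions, for the step dictionary and every $s$, both $\tilde F$ and $\tilde F^{\rm iso}$ have*
$$\mathcal E\gtrsim N^{-1/4}\Lambda^{-2}.$$

*Proof.* Put $w_0=\gamma_1N^{-1/2}\Lambda^{-4}$, where $\gamma_1>0$ is a small constant.

If $1/m>w_0$, take a point mass at the midpoint of a grid cell. The raw output is constant on that cell, so Lemma 3 gives squared error at least $w_0/16$.

Now assume $1/m\le w_0$. If $s\le\gamma_0\sqrt{N/\Lambda}$, use Proposition 2. If $s\ge N^{3/4}$, use Proposition 1(b). In the remaining range,
$$\frac1b+sb\Lambda^2=\frac N{2s}+\frac{2s^2\Lambda^2}N\lesssim\sqrt N\Lambda^2 .$$

Choose $w\in T\cap[w_0/2,w_0]$. Let the input have a unit jump at the midpoint of $J=(1/2,1/2+w)$, in reflected coordinates. The variation of the raw output on $J$ is at most $\sqrt2\sum_i|c_i|\mathbf 1\{t_i\in J\}$. By Lemma 4, its expectation is at most $C\gamma_1$, which is at most $1/4$ for small $\gamma_1$.

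With probability at least $1/2$, this variation is therefore at most $1/2$. Lemma 3 then gives squared error at least $w/16$ for both outputs. ∎

### B. Upper Bound

The classical analysis of MP [8] bounds the residual through the sum of all absolute coefficients. We charge only the early steps in this way. Later steps are controlled by a potential related to the taut string [14], which tolerates errors in the selection.

**Lemma 5 (A Potential for Noisy Steps).** *For $\lambda,\delta\in(0,1]$, there is a function $\Phi$ on the span of the step dictionary with these properties.*

*(a) If $r=\sum_t\beta_tg_t$, then $\Phi(r)\le4\lambda\sum_t|\beta_t|$.*

*(b) If $M(r)\le\lambda$, then $\|r\|^2\le\Phi(r)+C\Lambda\lambda^2/\delta^2$.*

*(c) If $|\langle r,g_t\rangle|\ge M(r)-\eta$ and $c$ has the sign of $\langle r,g_t\rangle$, then*
$$\Phi(r-cg_t)\le\Phi(r)+2\eta|c|+\delta c^2.$$

**Theorem 4 (Upper Bound for Steps).** *Under the standing assumptions, for the step dictionary with $m=s=\lceil\sqrt N\rceil$, the raw output has*
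$$\mathcal E\le N^{-1/4}\exp\big(C(\log\log N)^2\big).$$

*Proof.* Fix the noise. For the analysis, continue the run after step $s$ with noiseless steps, which also satisfy (1).

Call an integer $j\ge0$ *admissible* if $2^{-j}\ge4\eta$. For such $j$, let $\tau_j$ be the first $i$ with $M_i\le2^{-j}$. In particular, $\tau_0=1$. For $i<\tau_j$ we have $|a_i|\ge\frac34 2^{-j}\ge3\eta$. Hence $c_i$ has the sign of $a_i$, and
$$|c_i|\ge2^{-j-1},\qquad\|r_i\|^2-\|r_{i+1}\|^2\ge\tfrac89a_i^2\ge\tfrac12c_i^2. \tag{6}$$

It follows that $\tau_j$ is finite. Define $A_j=2^j\|r_{\tau_j}\|^2$ and $W_j=\sum_{l\le j}A_l$, with $W_{-1}=0$. Summing (6) over the stages $\tau_l\le i<\tau_{l+1}$ gives, for $k\le j$,
$$\sum_{\tau_k\le i<\tau_j}c_i^2\le2^{1-k}A_k,\qquad\sum_{i<\tau_j}|c_i|\le8W_{j-1},\qquad\tau_j-1\le16\cdot2^jW_{j-1}. \tag{7}$$

Fix an admissible $j\ge1$. Apply Lemma 5 with $\lambda=2^{-j}$ and $\delta=\sqrt\lambda$, and put $k=\lfloor j/2\rfloor$.

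The coefficients of $\bar f$ in the dictionary have $\ell_1$ norm at most $1$. Part (a) therefore gives $\Phi(r_{\tau_k})\le4\lambda(1+8W_k)$. Use part (c) from time $\tau_k$ to time $\tau_j$, and then part (b). By (7),
$$\|r_{\tau_j}\|^2\le4\lambda(1+8W_k)+16\eta W_{j-1}+\delta2^{1-k}A_k+C\Lambda\lambda .$$
Since $\delta2^{-k}\le\sqrt2\lambda$, this yields
$$W_j\le(1+16\eta2^j)W_{j-1}+C(\Lambda+W_{\lfloor j/2\rfloor}).$$

Admissibility gives $\prod_{l\le j}(1+16\eta2^l)\le e^8$. Also $W_0\le1$, and $W$ is non-decreasing. Consequently,
$$\Lambda+W_j\le Cj\,(\Lambda+W_{\lfloor j/2\rfloor}).$$
Iterating at most $1+\log_2j$ times shows that $W_j\le\omega:=\exp(C\log^2\Lambda)$ for every admissible $j$ with $2^j\le s$.

Put $\mu=\max\{16\omega/s,4\eta\}$. If $\mu\le1$, choose $j$ with $\mu\le2^{-j}<2\mu$. Then $\tau_j\le s+1$ by (7), and (1) gives
$$\|r_{s+1}\|^2\le2\omega\mu+s\eta^2\lesssim\omega^2/s+s\eta^2 .$$
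If $\mu>1$, the same bound follows from $\|r_{s+1}\|^2\le1+s\eta^2$. Taking expectations and using (2),
$$\mathcal E^2\lesssim\omega^2/s+s^3\Lambda^2/N^2+1/m .$$
Substituting $m=s=\lceil\sqrt N\rceil$ completes the proof. ∎

## VII. Future Directions

We have determined the error exponent for the best polynomial-size dictionary and for the step dictionary. For the best central CDF dictionary, our results only place it between $1/4$ and $3/10$. Lemma 4 uses the translation structure of the steps, and we do not know whether a less regular dictionary can evade it.

Our lower bounds concern worst-case datasets and the calibration with one noise scale and basic composition. Atom-dependent noise, smooth inputs, and the approximate privacy used in the dictionary experiments of [1] may lead to different exponents.

## Appendix: Proofs

### Proof of Lemma 1

Let $l$ and $L$ be the density and distribution function of $\mathrm{Laplace}(0,b)$. Then
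$$p_j=\int l(y-v_j)\prod_{k\ne j}L(y-v_k)\,dy .$$

(a) For $k\ne j$, differentiation shows that $B_{jk}=-\partial p_j/\partial v_k$ is non-negative and symmetric in $j,k$. Adding a constant to all scores does not change $p$. Since $|l'|\le l/b$,
$$\sum_{k\ne j}B_{jk}=\frac{\partial p_j}{\partial v_j}\le\frac{p_j}b,\qquad\dot p_j=\sum_{k\ne j}B_{jk}(\dot v_j-\dot v_k).$$
This proves the first bound. By Cauchy–Schwarz and symmetry,
$$\sum_j\frac{\dot p_j^2}{p_j}\le\frac1b\sum_j\sum_{k\ne j}B_{jk}(\dot v_j-\dot v_k)^2\le\frac4{b^2}\sum_jp_j\dot v_j^2 .$$

(b) Put $\varrho=l/L$ and
$$P(v)=\int\varrho(y-v)\prod_kL(y-v_k)\,dy .$$
Then $P(v_j)=p_j$. We have $\varrho(y)=1/b$ for $y\le0$ and $\varrho(y)=1/(b(2e^{y/b}-1))$ for $y>0$. Thus the integral converges and $0\le-\varrho'\le2\varrho/b$, which gives the claim.

(c) Evaluate $P$ and $P'$ at $|x|$, and put $X=P+(b+|x|)P'$. Since $\zeta'=P+|x|P'$, part (b) gives both $X\le3\zeta'$ and $X\le3(b+|x|)P/b$. Therefore, almost everywhere,
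$$(\xi')^2=\frac{bX^2}{4(b+|x|)P}\le\frac94\zeta' .$$
Integrate between $x$ and $y$ and apply Cauchy–Schwarz. ∎

### Proof of Lemma 2

For any CDF $F$, the function $F_n=\lfloor nF\rfloor/n$ agrees almost everywhere with an empirical CDF, and $\|F-F_n\|_\infty\le1/n$. Given the same earlier transcript, the inner products for these two inputs differ by at most $\rho/n=b\epsilon/(2s)$.

By Lemma 1(a), the selection probabilities differ by a factor of at most $e^{\epsilon/s}$. The coefficient densities differ by a factor of at most $e^{\epsilon/(2s)}$. The transcript densities therefore differ by a factor of at most $e^{3\epsilon/2}$. By the triangle inequality, the root mean squared error on $F$ is at most $e^{3/4}(\mathcal E+1/n)\le3(\mathcal E+1/N)$. ∎

The same computation shows that Algorithm 1 is $(3\epsilon/2)$-differentially private under replacement of one record. Rescaling $\epsilon$ by a constant affects none of our rates.

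### Proof of Lemma 3

Let $x$ be the midpoint of $J$ and put $e=F-f$. For $0<u<|J|/2$ we have $e(x+u)-e(x-u)\ge q/2$. Hence $e(x+u)^2+e(x-u)^2\ge q^2/8$. Integration over $u$ proves the first inequality.

It remains to show that $\mathrm{TV}(f^{\rm iso};J)\le\mathrm{TV}(f;J)$. We use the standard description of isotonic regression [15]. If $V$ is the greatest convex minorant of the primitive of $f$, then $f^{\rm iso}$ is $V'$ clipped to $[0,1]$. Clipping cannot increase variation.

The function $V'$ is locally constant off the closed set where $V$ touches the primitive. At an interior contact point $y$,
$$f(y-)\le V'(y-)\le V'(y+)\le f(y+).$$
Consider a compact interval in the interior of $J$. If it has no contact point, $V'$ is constant on it. Otherwise, let $y_1$ and $y_2$ be its first and last contact points. The increase of $V'$ over the interval is at most $f(y_2+)-f(y_1-)\le\mathrm{TV}(f;J)$. ∎

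### Proof of Lemma 4

Put $\Xi=1+sb^2\Lambda^2$. By (1), $\sum_ia_i^2\le1+s\eta^2$ and $M_i\le|a_i|+\eta$. Thus (2) gives
$$\sum_{i\le s}\mathbb E(M_i^2+b^2)\lesssim\Xi. \tag{8}$$

*Step 1: The effect of one update on roughness.* Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/3,2/3]$ and vanishes outside $[1/4,3/4]$. For $h\in T$ with $h\le1/8$, define
$$Q(r)=\int\chi(x)\,(r(x+h)-r(x))^2\,dx .$$
Since $\bar f$ is monotone with values in $[0,1]$, we have $Q(r_1)\le h$.

Fix a residual $r$ and write $M=M(r)$. Put $D(x)=R(x+h)-R(x)$ and
$$Y(x)=\chi(x)\,(S(x+h)-S(x)),$$
with $Y=0$ outside $[1/4,3/4]$. For $t\in[1/4,7/8]$,
$$Q(r-cg_t)-Q(r)=\frac{2c}{\sqrt t}\int_{t-h}^t\chi D'+\frac{c^2}t\int_{t-h}^t\chi .$$

By (5), $|D|\le2M$. Integration by parts shows that the first integral equals
$$\chi(t)D(t)-\chi(t-h)D(t-h)+O(Mh).$$
For $x\in\{t-h,t\}$ we have $D(x)/\sqrt t=S(x+h)-S(x)+O(Mh)$. Hence
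$$Q(r-cg_t)-Q(r)=2c\,(Y(t)-Y(t-h))+O\big(h(M^2+c^2)\big). \tag{9}$$
For $t\notin[1/4,7/8]$, the left side and the main term both vanish. So (9) holds for all $t\in T$.

*Step 2: Averaging over the selection.* Condition on the transcript before step $i$. Let $S_i$ be the function $S$ for $r_i$, and let $p_{i,t}$ be the probability of selecting $t$. Put
$$\zeta_{i,t}=p_{i,t}S_i(t),\qquad\xi_{i,t}=\sqrt{b\,(b+|S_i(t)|)\,p_{i,t}} .$$
Given $t_i=t$, the coefficient $c_i$ has mean $S_i(t)$ and variance $2b^2$. After summation by parts, the conditional mean of the main term in (9) is
$$-2\sum_{t\in T}\chi(t)\,(S_i(t+h)-S_i(t))\,(\zeta_{i,t+h}-\zeta_{i,t}).$$
By Lemma 1(b) and (c), this is at most
$$-\frac89\sum_{t\in T}\chi(t)\,(\xi_{i,t+h}-\xi_{i,t})^2 .$$
Here Lemma 1(c) plays the role of the Stroock–Varopoulos inequality for Dirichlet forms.

Sum over $i$ and take expectations. Using $Q\ge0$, $Q(r_1)\le h$ and (8), we obtain
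$$\sum_{t\in T}\chi(t)\sum_i\mathbb E(\xi_{i,t+h}-\xi_{i,t})^2\lesssim h\Xi .$$
Define $y_t=(\sum_i\mathbb E\xi_{i,t}^2)^{1/2}$. The reverse triangle inequality and (8) give
$$\sum_{t\in T}\chi(t)(y_{t+h}-y_t)^2\lesssim h\Xi,\qquad\sum_{t\in T}y_t^2\le\sum_ib\,(b+\mathbb EM_i)\lesssim\Xi. \tag{10}$$

*Step 3: Comparing scales.* Let $J_h=T\cap(1/2,1/2+h]$ and
$$u(h)=\Big(\frac1h\sum_{t\in J_h}y_t^2\Big)^{1/2}.$$
For $h\in T$ with $h\le1/8$, we have $\chi=1$ on $J_h$, and $J_{2h}$ is the disjoint union of $J_h$ and $J_h+h$. By (10), the $\ell_2$ norms of $y$ on these two sets differ by $O(\sqrt{h\Xi})$. Therefore
$$u(h)\le u(2h)+C\sqrt\Xi .$$

Start at $h=w$ and double until $h>1/8$. This takes $O(\Lambda)$ steps because $w\ge1/m$. At the last scale, (10) gives $u(h)\lesssim\sqrt\Xi$. Hence $\sum_{t\in J_w}y_t^2\lesssim w\Lambda^2\Xi$.

Finally, given the past and $t_i=t$, the mean of $|c_i|$ is at most $|S_i(t)|+b$. Thus
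$$\mathbb E\sum_i|c_i|\mathbf 1\{t_i\in J_w\}\le\frac1b\sum_{t\in J_w}y_t^2\lesssim\frac{w\Lambda^2\Xi}b. \qquad\blacksquare$$

### Proof of Lemma 5

Place knots at $1,(1+\delta)^{-1},(1+\delta)^{-2},\dots$, stopping at the first knot that is at most $1/m$. Add a knot at $0$. There are $O(\Lambda/\delta)$ cells. Let $\Pi$ be the orthogonal projection that subtracts the mean on each cell.

For $u\in L^2$, write $U(x)=\int_0^xu$. Define the closed convex set
$$\mathcal C=\{u:\ U=0\text{ at every knot},\ \ |U(x)|\le2\lambda\sqrt x\text{ for all }x\}$$
and the potential
$$\Phi(r)=\max_{u\in\mathcal C}\big(2\langle r,u\rangle-\|u\|^2\big).$$
The maximizer $u$ is the projection of $r$ onto $\mathcal C$, so
$$\langle r-u,v-u\rangle\le0\qquad\text{for all }v\in\mathcal C. \tag{11}$$

(a) This follows because $|\langle v,g_t\rangle|\le2\lambda$ for every $v\in\mathcal C$.

(b) The primitive of $\Pi r$ is $R$ minus its linear interpolant at the knots. By (5) and concavity, both are bounded in absolute value by $\lambda\sqrt x$. Thus $\Pi r\in\mathcal C$ and $\Phi(r)\ge\|\Pi r\|^2$.

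A cell $[\alpha,(1+\delta)\alpha]$ contributes
$$\frac{(R((1+\delta)\alpha)-R(\alpha))^2}{\delta\alpha}\le\frac{8\lambda^2}\delta$$
to $\|r-\Pi r\|^2$. The cell at $0$ contributes at most $\lambda^2$. Summing over cells proves (b).

(c) By symmetry, assume $c\ge0$ and $S(t)\ge M-\eta$, where $M=M(r)$. We first show that $\langle u,g_t\rangle\ge-\eta$, using the truncation argument for obstacle problems [16].

By (5), the affine function $\ell(x)=M(x+t)/(2\sqrt t)$ satisfies $\ell(x)\ge M\sqrt x\ge R(x)$. Put $D=(R-U-\ell)_+$. Then $U+D=\max\{U,R-\ell\}$ lies between $U$ and $\max\{U,0\}$. Hence $u+D'\in\mathcal C$, and $D$ vanishes at every knot, including $0$ and $1$. By (11),
$$0\ge\langle r-u,D'\rangle=\langle r-u-\ell',D'\rangle=\|D'\|^2 .$$
So $D=0$. At $x=t$ this gives $\langle u,g_t\rangle\ge S(t)-M\ge-\eta$.

Now let $v\in\mathcal C$. By (11), $2\langle r,v\rangle-\|v\|^2\le\Phi(r)-\|v-u\|^2$. Since $v-u=\Pi(v-u)$,
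$$\begin{aligned}2\langle r-cg_t,v\rangle-\|v\|^2&\le\Phi(r)-2c\langle u,g_t\rangle-2c\langle\Pi g_t,v-u\rangle-\|v-u\|^2\\&\le\Phi(r)+2\eta c+c^2\|\Pi g_t\|^2 .\end{aligned}$$
Because $t\ge1/m$, the function $g_t$ is constant on every cell except possibly one cell $[\alpha,(1+\delta)\alpha]$ containing $t$. Therefore $\|\Pi g_t\|^2\le\delta\alpha/t\le\delta$. Maximizing over $v$ completes the proof. ∎
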